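\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setup}[theorem]{Setup}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\wD}{\widetilde D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{I}

\title{Instance-optimal denoising for optimized sampling schemes\\ in compressed sensing}
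\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a signal near a union of subspaces is recovered from $m$ rows of a unitary
matrix under Gaussian noise of level $\sigma$, the noise contributes an error
$\rho\sigma/\sqrt m$. Plan, Scott, Sheng and Yilmaz bounded $\rho$ for sampling
in proportion to the squared local coherences. We determine the best possible
$\rho$, up to constants, for every conic prior of this kind, every unitary matrix
and every failure probability up to $1/10$. It is a Gaussian width, minimized over
sampling densities and over seminorms that separate the points of the prior. We
attain it with the same order of measurements as earlier work, and prove that no
independent sampling scheme with any uniformly stable decoder does better. The new
coefficient is never larger in order than the known ones. For some
$\ell$-dimensional priors it is bounded, whereas the bound of Plan et al.\ has
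order $\ell$ and their sampling density forces order at least $\sqrt\ell$.
\end{abstract}

\section{Introduction}

A signal $x_0\in\R^n$ that lies near a low-dimensional prior set $\cQ$ can be
recovered from $m\ll n$ measurements
\[
b=Ax_0+\eta .
\]
If $\eta$ is random, each further measurement also removes some of the noise.
How much can be removed, and which measurements should be taken to remove it?

We answer these questions when $\cQ-\cQ$ lies in a union $\cT$ of $M$ subspaces
of dimension at most $\ell$. Sparse vectors and ranges of ReLU generative
networks~\cite{Bora} are the usual examples.

\subsection*{Subsampled unitary matrices and optimized sampling}

We take $A=SF$, where $F$ is unitary and $S$ selects rows. The local coherence
$\alpha_j$ is the largest magnitude of $(Fh)_j$ over unit vectors $h\in\cT$.
Sampling in proportion to squared coherences was developed for sparse
priors in~\cite{PVW,KW}, and for generative and more general priors
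in~\cite{Berk,ACD}. The resulting density,
$p'_j=\alpha_j^2/\|\alpha\|_2^2$, minimizes a sufficient condition for the
restricted isometry property. The noise plays no part in this choice.

\subsection*{Denoising guarantees}

Plan, Scott, Sheng and Yilmaz~\cite[Theorem 2.7]{PSSY} proved the first
denoising guarantee for $p'$. With
$m\gtrsim\|\alpha\|_2^2\log(\ell M/\delta)$ rows drawn with replacement,
preconditioned least squares satisfies, with probability $1-\delta$ and for all
$x_0$ at once,
\begin{equation}\label{eq:old}
\begin{gathered}
\|\hat x-x_0\|_2\le\rho_0\frac{\sigma}{\sqrt m}+\|x^\perp\|_2
+6\|SDFx^\perp\|_2+\tfrac32\sqrt\varepsilon,\\
\rho_0=9\|\alpha\|_2\min\Big(\sqrt{\tfrac5{4\delta}},\tfrac1{\sqrt n\min\alpha}\Big)
\Big(\sqrt\ell+\sqrt{\log M}+\sqrt{\log\tfrac{20}\delta}\Big).
\end{gathered}
\end{equation}
Here $x^\perp$ is the model mismatch, $D$ is the preconditioner and
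$\varepsilon$ is the optimization error. Plan, Scott and Yilmaz~\cite{PSY} then
replaced $\|\alpha\|_2$ by a smaller quantity by measuring the most coherent rows
deterministically. To our knowledge these are the best denoising guarantees in
this setting, and no matching lower bound was known.

\paragraph{Contributions}
\begin{itemize}
\item Theorem~\ref{thm:main} replaces $\rho_0$ by a geometric quantity
$\Gamma_\tau$, the \emph{noise width} of the prior. It needs the same order of
measurements as~\cite{PSY}, and hence no higher order than~\cite{PSSY}.
\item Theorem~\ref{thm:opt} gives a matching lower bound for each individual
conic prior and unitary matrix. It covers with-replacement, Bernoulli and
deterministic sampling, and arbitrary decoders.
\item Theorems~\ref{thm:upper} and~\ref{thm:lower} give the same
characterization for a prescribed density. They show that $p'$ can be
suboptimal by a factor of order $\|\alpha\|_2$, whatever the decoder.
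\item Propositions~\ref{prop:explicit} and~\ref{prop:ls} give bounds in terms of
$\alpha$, $\ell$ and $M$. A closed-form density attains the best of them with
weighted least squares.
\end{itemize}

\paragraph{Notation}
The field $\K$ is $\R$ or $\mathbb C$. We always regard $\K^n$ as a \emph{real}
Euclidean space, with $\ip uv=\operatorname{Re}u^*v$ and unit ball $B_2$.
Subspaces, ranks, projections, seminorms, transposes and Frobenius norms
$\|\cdot\|_F$ refer to this real structure. So does the term standard Gaussian
vector, which agrees with the convention in~\cite{PSSY}. The operator norm is
$\|\cdot\|$, and $P_J$ is the coordinate projection onto $J\subseteq[n]$. A cone
is a set invariant under positive dilations. We write $\KL$ for relative entropy
and $\MI$ for mutual information. The constants $c,C$ and those implicit in
$\lesssim$ are absolute.

\section{Main result}

We first fix a class of sampling schemes that contains those of~\cite{PSSY,PSY}.

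\begin{definition}[Sampling scheme]
A \emph{sampling scheme} is a finite sequence of independent draws $\omega_i$
with values in $\{0\}\cup[n]$. The value $0$ means that nothing is measured. Let
$N_j$ count the draws equal to $j\in[n]$. The scheme has \emph{size}
$m=\sum_j\E N_j>0$ and \emph{density} $p_j=\E N_j/m$. Its sampling matrix $S$ has
rows $\sqrt{n/m}\,e_{\omega_i}^*$, where $e_0=0$. Its preconditioners are
$D=\Diag(d_j)$ and $\wD=\Diag(d_{\omega_i})$, where $d_j=(np_j)^{-1/2}$, so that
$\wD S=SD$. We set $d_j=0$ if $j=0$ or $p_j=0$.
\end{definition}

\begin{setup}\label{setup}
\textbf{Prior and true signal.} Let $\cT\subseteq\R^n$ be a union of $M$
subspaces of dimension at most $\ell$. Let $\cC\ne\{0\}$ be a cone with
$\cQ-\cQ\subseteq\cC\subseteq\cT$, where $\cQ\ne\emptyset$. Write
$x_0=\bar x+x^\perp$, where $\bar x$ is any point of $\cQ$, for instance a
nearest one.

\textbf{Measurement acquisition.} Let $F\in\K^{n\times n}$ be unitary and write
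$F\cT=\cU_1\cup\dots\cup\cU_M$ for the images of the subspaces. As in~\cite{PSSY},
the local coherences $\alpha_j=\sup_{h\in\cT\cap B_2}|(Fh)_j|$ are assumed
positive. We observe
\[
b=SFx_0+\sigma g/\sqrt m,
\]
where $\sigma>0$ and $g$ is standard Gaussian and independent of $S$.

\textbf{Signal reconstruction.} Given a seminorm $\|\cdot\|_S$ on the
measurement space, we find $\hat x\in\cQ$ with
\begin{equation}\label{eq:decoder}
\|\wD(SF\hat x-b)\|_S^2\le\inf_{x\in\cQ}\|\wD(SFx-b)\|_S^2+\varepsilon .
\end{equation}

\textbf{Parameters.} Fix $0<\delta\le1/10$ and $0<\tau\le1/2$. Put
\[
L=\begin{cases}\log(2\ell M/\delta)&\text{if }\cC=\cT,\\
\ell+\log(2\ell M/\delta)&\text{otherwise,}\end{cases}
\qquad
m_\circ=\sum_{j=1}^n\min(1,L\alpha_j^2)\le L\|\alpha\|_2^2 .
\]
\end{setup}

The choice $\cC=\cT$ is always allowed. With it and the Euclidean norm
in~\eqref{eq:decoder}, this is the setting of~\cite{PSSY}. A smaller seminorm
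sees less noise, but it must still separate the points of the prior. The next
definition measures the best compromise.

\begin{definition}[Noise width]
A seminorm $\|\cdot\|_\circ$ on $\K^n$ is \emph{$\tau$-admissible} if
\[
\|y\|_\circ\le\|y\|_2\quad(y\in\K^n),\qquad
\|Fh\|_\circ\ge\tau\|h\|_2\quad(h\in\cC).
\]
For a positive vector $p\in\R^n$, let $D_p=\Diag((np_j)^{-1/2})$, and let $G$ be
standard Gaussian in $\K^n$. Define
\[
\Gamma_\tau(p)=\inf\big\{\gamma>0:\ \Prob(\|D_pG\|_\circ>\gamma)\le\delta
\text{ for some $\tau$-admissible }\|\cdot\|_\circ\big\}.
\]
The \emph{noise width} $\Gamma_\tau$ is the infimum of $\Gamma_\tau(p)$ over
positive probability vectors $p$.
\end{definition}

An admissible seminorm dominates a linear functional of norm at least $\tau$, so
$\Gamma_\tau\gtrsim\tau/\sqrt n>0$. We fix a positive probability vector
$p^\star$ with $\Gamma_\tau(p^\star)\le2\Gamma_\tau$.

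\begin{theorem}[Compressed sensing with optimal denoising]\label{thm:main}
Under Setup~\ref{setup}, let $m\ge C\tau^{-4}m_\circ$ be an integer. There are a
sampling scheme with exactly $m$ measurements and seminorms $\|\cdot\|_S$ such
that, with probability at least $1-\delta$, for all $x_0$,
\[
\|\hat x-x_0\|_2\le C\tau^{-3}\,\Gamma_\tau\frac{\sigma}{\sqrt m}
+\|x^\perp\|_2+32\tau^{-2}\|SDFx^\perp\|_2+\sqrt\varepsilon .
\]
If $m\ge C\tau^{-4}L\|\alpha\|_2^2$, one may sample with replacement from
$(p'+p^\star)/2$.
\end{theorem}

To state the converse, we name the guarantees of this form.

\begin{definition}[Stable decoder]\label{def:stable}
A map $(S,b)\mapsto\hat x$ is \emph{$(\rho,\kappa)$-stable} for a sampling scheme
if the following holds with probability at least $1-\delta$ over $(S,g)$. For all
$\bar x\in\cQ$ and $z\in\K^n$, the data $b=SF(\bar x+z)+\sigma g/\sqrt m$ give
\[
\|\hat x-\bar x\|_2\le\rho\frac{\sigma}{\sqrt m}
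+\kappa\big(\|z\|_2+\|SDFz\|_2\big).
\]
\end{definition}

The mismatch $z$ may be complex when $F$ is. The proof of~\eqref{eq:old} uses
neither that $x^\perp$ is real nor that $\bar x$ is a nearest point, so it shows
that exact least squares is $(\rho_0,6)$-stable. Our upper bounds also hold for
all $z\in\K^n$.

\begin{theorem}[Optimality for every prior]\label{thm:opt}
Under Setup~\ref{setup}, suppose that $\cC=\cQ-\cQ$. Let $\kappa\ge1$,
$\tau=c/\kappa$ and $m\ge\tau^{-4}m_\circ$. If some decoder is
$(\rho,\kappa)$-stable for some sampling scheme of size $m$, then
\[
\rho\gtrsim\tau^2\,\Gamma_\tau .
\]
\end{theorem}

Both theorems are deduced in Section~\ref{sec:optimized} from results for a fixed
density.

\begin{remark}
Let $\cQ$ be a cone, take $\cC=\cQ-\cQ$ and $\tau=c/\kappa$, and let
$m\gtrsim\kappa^4m_\circ$. If any procedure is $(\rho,\kappa)$-stable, then the
procedure of Theorem~\ref{thm:main}, with $\varepsilon$ small, is
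$(C\kappa^5\rho,C\kappa^2)$-stable. For a fixed value such as $\kappa=6$, it thus
matches every such guarantee term by term, up to absolute constants.
\end{remark}

\section{Optimal denoising for subsampled unitary matrices}

\subsection{Variable density sampling}

\begin{definition}[Balanced scheme]
A scheme with positive density is \emph{$\Lambda$-balanced} if, for each $j$,
either $N_j$ is deterministic or $\E N_j\ge\Lambda\alpha_j^2$.
\end{definition}

For sampling with replacement this reads $m\ge\Lambda\max_j\alpha_j^2/p_j$, which
is the form of the hypothesis in~\cite[Theorem 3.7]{PSSY}.

The width $\Gamma_\tau(p)$ describes an idealized experiment in which all $n$
rows are observed, with noise $D_pG$. A balanced scheme may miss almost all
rows. The next lemma shows that it nevertheless has an equally good seminorm.

\begin{lemma}[Sampling a seminorm]\label{lem:seminorm}
Under Setup~\ref{setup}, consider a $\Lambda$-balanced scheme with density $p$,
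where $\Lambda\ge C\tau^{-4}L$. There are seminorms $\|\cdot\|_S$, depending on
$S$ but not on $g$, such that with probability at least $1-\delta$,
\[
\|SDFh\|_S\ge\|h\|_2\ \ (h\in\cC),\qquad
\|\cdot\|_S\le16\tau^{-2}\|\cdot\|_2,\qquad
\|\wD g\|_S\lesssim\tau^{-3}\Gamma_\tau(p).
\]
\end{lemma}

The proof is in Section~\ref{sec:upper}.

\begin{theorem}[Recovery with a given density]\label{thm:upper}
Under the hypotheses of Lemma~\ref{lem:seminorm}, with probability at least
$1-\delta$, for all $x_0$,
\[
\|\hat x-\bar x\|_2\le C\tau^{-3}\Gamma_\tau(p)\frac\sigma{\sqrt m}
+32\tau^{-2}\|SDFx^\perp\|_2+\sqrt\varepsilon .
\]
\end{theorem}

\begin{proof}
Since $\hat x-\bar x\in\cC$, the lemma and~\eqref{eq:decoder} give
\[
\|\hat x-\bar x\|_2\le\|SDF(\hat x-\bar x)\|_S
\le2\|\wD(b-SF\bar x)\|_S+\sqrt\varepsilon .
\]
Now use $\wD(b-SF\bar x)=SDFx^\perp+\sigma\wD g/\sqrt m$.
\end{proof}

The lower bound holds for schemes of every size, balanced or not.

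\begin{theorem}[Lower bound with a given density]\label{thm:lower}
Under Setup~\ref{setup}, let $\cC=\cQ-\cQ$, $\kappa\ge1$ and $\tau=c/\kappa$. If a
decoder is $(\rho,\kappa)$-stable for a scheme of size $m$ and density $p$, then
\[
\rho\ge\frac{\tau^2}{16}\Gamma_\tau(\bar p),\qquad
\bar p_j=p_j+\frac{\min(1,\tau^{-4}L\alpha_j^2)}m .
\]
\end{theorem}

The proof is in Section~\ref{sec:lower}. Anderson's inequality, recalled in
Section~\ref{sec:tools}, gives
\begin{equation}\label{eq:mono}
p\ge\lambda\tilde p\ \text{ entrywise}\quad\Longrightarrow\quad
\Gamma_\tau(p)\le\lambda^{-1/2}\Gamma_\tau(\tilde p).
\end{equation}
A $\tau^{-4}L$-balanced scheme has $\bar p\le2p$. For such schemes
Theorem~\ref{thm:lower} yields $\rho\gtrsim\tau^2\Gamma_\tau(p)$, which matches
Theorem~\ref{thm:upper}.

\subsection{Optimized sampling}\label{sec:optimized}

We spend one part of the budget on balance and another on the noise.

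\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Lambda=C\tau^{-4}L$ be as in Lemma~\ref{lem:seminorm}. By hypothesis we may
assume $\sum_j\min(1,\Lambda\alpha_j^2)\le m/4$. Measure each row with
$\Lambda\alpha_j^2\ge1$ exactly $\lceil mp^\star_j/4\rceil$ times. This uses at
most $m/2$ draws. Take the remaining draws independently from the other rows,
with probabilities proportional to $\Lambda\alpha_j^2+mp_j^\star/4$. If there are
no other rows, assign the remaining draws to row $1$.

These weights sum to at most $m/2$, so each expected count is at least its
weight. The scheme is therefore $\Lambda$-balanced, and $p\ge p^\star/4$. Apply
Theorem~\ref{thm:upper} and~\eqref{eq:mono}. If $m\ge2\Lambda\|\alpha\|_2^2$,
sampling with replacement from $(p'+p^\star)/2$ has the same two properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
In Theorem~\ref{thm:lower} we have $\|\bar p\|_1\le1+\tau^{-4}m_\circ/m\le2$.
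Hence $\Gamma_\tau\le\Gamma_\tau(\bar p/\|\bar p\|_1)\le\sqrt2\,\Gamma_\tau(\bar p)$.
\end{proof}

Any density and any admissible seminorm give an upper bound on the noise width.

\begin{proposition}[Bounds on the noise width]\label{prop:explicit}
Let $\Pi_a$ be the orthogonal projection onto $\cU_a$. For every positive $p$,
\begin{equation}\label{eq:proj}
\Gamma_\tau(p)\le\max_a\|D_p\Pi_a\|_F+\max_a\|D_p\Pi_a\|\sqrt{2\log(M/\delta)} .
\end{equation}
In particular, $\Gamma_\tau(p')\lesssim\|\alpha\|_2\sqrt{\log(M/\delta)}$. Next,
let $J\subseteq[n]$ satisfy $\sum_{j\notin J}\alpha_j^2\le1/2$, and put
\[
p^J_j=\frac13\left(p'_j+\frac{1_{j\in J}}{|J|}
+\frac{\alpha_j1_{j\in J}}{\|P_J\alpha\|_1}\right).
\]
Then
\begin{equation}\label{eq:psi}
\Gamma_\tau\le\Gamma_\tau(p^J)\lesssim\Psi_J:=
\frac{\min\big(\sqrt{|J|\ell},\,\|P_J\alpha\|_1\big)+\sqrt{|J|\log(M/\delta)}}{\sqrt n}.
\end{equation}
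\end{proposition}

\begin{proof}
The seminorm $\max_a\|\Pi_ay\|_2$ is admissible, so Gaussian concentration and a
union bound give~\eqref{eq:proj}. The map $y\mapsto(\Pi_ay)_j$ has norm at most
$\alpha_j$ and rank at most $2$. Hence every real diagonal matrix $B$ satisfies
\begin{equation}\label{eq:frob}
\|B\Pi_a\|\le\|B\alpha\|_2,\qquad\|B\Pi_a\|_F\le\sqrt2\,\|B\alpha\|_2 .
\end{equation}
Since $\|D_{p'}\alpha\|_2=\|\alpha\|_2$, the bound for $p'$ follows.

For a unit vector $v\in\cU_a$ we have $\|\Pi_aP_Jv\|_2\ge\ip v{P_Jv}\ge1/2$. So
$\max_a\|\Pi_aP_Jy\|_2$ is admissible, and~\eqref{eq:proj} holds with $D_pP_J$ in
place of $D_p$. For $p=p^J$,
\begin{equation}\label{eq:head}
\|D_pP_J\|^2\le3|J|/n,\qquad\|D_pP_J\alpha\|_2^2\le3\|P_J\alpha\|_1^2/n .
\end{equation}
Together with~\eqref{eq:frob} and $\operatorname{rank}\Pi_a\le\ell$, this
gives~\eqref{eq:psi}.
\end{proof}

The bound $\Psi_J$ does not require a new decoder.

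\begin{proposition}[Least squares with a closed-form density]\label{prop:ls}
Draw $m\ge C\|\alpha\|_2^2\log(2\ell M/\delta)$ rows with replacement from $p^J$.
In~\eqref{eq:decoder}, use the Euclidean norm of the entries $i$ with
$\omega_i\in J$. With probability at least $1-\delta$, for all $x_0$,
\[
\|\hat x-\bar x\|_2\lesssim\Psi_J\frac\sigma{\sqrt m}
+\|SDFx^\perp\|_2+\sqrt\varepsilon .
\]
\end{proposition}

The proof is in Appendix~\ref{app:ls}.

\subsection{Applications}\label{sec:applications}

\paragraph{Generative priors}
The range $\cQ$ of a bias-free ReLU network is a cone. Let the latent dimension
be $k$ and the hidden widths be $k_1,\dots,k_{d-1}\ge k$, with $d\ge2$. One may
take $\ell=2k$ and $\log M\le2k\sum_i\log(2ek_i/k)$; see~\cite{Berk,PSSY}. The
extra $\ell$ in $L$ is dominated by this bound on $\log M$. So we may take
$\cC=\cQ-\cQ$ at no cost, and Theorems~\ref{thm:main} and~\ref{thm:opt} match for
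every choice of network weights.

\paragraph{Sparse priors}
For vectors that are $k$-sparse in an orthonormal basis, with $2k\le n$, the set
$\cQ-\cQ$ is itself a union of subspaces. Both theorems apply with $\cC=\cT$.
By~\eqref{eq:psi}, $\Gamma_\tau\lesssim\sqrt{k\log(en/k)+\log(1/\delta)}$ for every
$F$.

\paragraph{A prior with three scales}
Let $F$ be the identity and $k\ge2$. Partition $[n]$ into one block of size $k^4$,
$k$ blocks of size $k^2$, and $k^2$ singletons. Let $\cQ=\cC=\cT$ consist of the
vectors that are constant on blocks, and let $\delta=1/10$. Then
\[
\ell=\|\alpha\|_2^2=1+k+k^2,\qquad k^4\le n\le2k^4,\qquad\|\alpha\|_1=3k^2 .
\]
Taking $J=[n]$ in~\eqref{eq:psi} gives $\Gamma_\tau\lesssim1$, whereas $\rho_0$ has
order $\ell$.

Part of this gap is due to the density itself. Suppose that a subspace
$\mathcal W\subseteq\cT$ is supported on rows with $(np_j)^{-1/2}\ge d$. Anderson's
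inequality then gives $\Gamma_\tau(p)\gtrsim\tau d\sqrt{\dim\mathcal W}$. The large
block shows that $\Gamma_\tau(p')\gtrsim\tau\sqrt\ell$. The $k$ middle blocks show
that $\Gamma_\tau(p)\gtrsim\tau\ell^{1/4}$ for every mixture $p$ of $p'$ with the
uniform density. By Theorem~\ref{thm:lower}, no stable decoder avoids these
losses once the scheme is balanced.

\section{Noise bounds in the literature}

\paragraph{Optimized sampling}
Take $\cC=\cT$ and $\tau=1/2$. Since
$\|\alpha\|_2\ge\max(1,\sqrt n\min\alpha)$, we always have
\[
\Gamma_\tau\lesssim\Psi_J\le\sqrt\ell+\sqrt{\log(M/\delta)}\le\rho_0 .
\]
The intermediate rate $\sqrt\ell+\sqrt{\log(M/\delta)}$ is not the contribution of
this paper. It follows from~\cite[Proposition 3.4 and Theorem 3.7]{PSSY} by
mixing $p'$ with the uniform density, a standard device in importance
sampling~\cite{Hest}. The example above shows that all such mixtures can be
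polynomially suboptimal.

The scheme of~\cite[Theorem 2.8]{PSY} keeps row $j$ with probability
$w_j=\min(1,m\alpha_j^2/\lambda^2)$, where $\lambda$ is chosen so that
$\sum_jw_j=m<n$. Its hypothesis $m\gtrsim\lambda^2L$ implies $m\gtrsim m_\circ$.
Its noise coefficient has order
\[
\min\Big(\frac{\lambda^2}\delta+\frac mn,\ \frac{\lambda^2}{n(\min\alpha)^2}\Big)^{1/2}
\Big(\sqrt\ell+\sqrt{\log(M/\delta)}\Big).
\]
For $p=w/m$ we have $d_j^2=\max(m/n,\lambda^2/(n\alpha_j^2))$. Thus
$\|D_p\Pi_a\|^2$ is at most $\lambda^2+m/n$ and at most
$\lambda^2/(n(\min\alpha)^2)$. By~\eqref{eq:proj}, $\Gamma_\tau$ is bounded by a
constant times this coefficient too.

\paragraph{Experimental design}
For a single subspace, the allocation of measurements goes back to
Elfving~\cite{Elf}. Derezi\'nski et al.~\cite{DCMW} give randomized designs for
linear models that combine $A$-optimality with robustness to misspecification.
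Krishnamurthy~\cite{Kri} treats identification within a finite family.
Katz-Samuels et al.~\cite{KJKJ} choose designs for linear bandits by minimizing a
Gaussian width, and our choice of $p^\star$ is in that spirit. Decoders that
minimize a seminorm of the residual include the polyhedral estimates
of~\cite{JN} and are close to the Dantzig selector~\cite{CT}. The new points here
are that the optimal seminorm survives subsampling to order $m_\circ$ rows, and
that no other stable decoder beats it.

\paragraph{Convexity in Gaussian space}
A seminorm decoder succeeds on a convex set of noise vectors, while a general
decoder may succeed on any large set. Dadush, Garg, Lovett and
Nikolov~\cite[Theorem 2]{DGLN} showed that a set meeting all large symmetric convex
bodies carries a subgaussian distribution. Lemma~\ref{lem:prior} adapts their
argument. To defeat a general decoder, one would like to write such a vector as
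a difference of two standard Gaussians. Hua, Song and Tudose~\cite{HST} show that
three Gaussians suffice after rescaling, and note that two do not. We do not use
their theorem. We use two approximate Gaussians and an error small enough to count
as model mismatch. Coupling by a drift follows F\"ollmer and Lehec~\cite{Leh}, and
bounding a bias by mutual information follows~\cite{RZ}.

\section{Proofs}

\subsection{Standard tools and noise levels}\label{sec:tools}

Besides Gaussian concentration and the Sudakov--Fernique inequality~\cite{Ver},
we use four standard facts.

\emph{Anderson's inequality}~\cite{And}. If $X,Y$ are centered Gaussian vectors
with $\operatorname{Cov}X\preceq\operatorname{Cov}Y$, then any seminorm of $X$ is
stochastically dominated by the same seminorm of $Y$.

\emph{Majorizing measures}~\cite{Tal}, \cite[Section 8.6]{Ver}. A bounded subset
$T$ of a Euclidean space has subsets $T_k$ with $|T_k|\le2^{2^k}$ and
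\[
\sup_{y\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(y,T_k)
\lesssim\E\sup_{y\in T}\ip yG .
\]

\emph{The Donsker--Varadhan inequality.} For probability measures $\nu,\mu$ and
bounded $f$, we have $\E_\nu f\le\KL(\nu\|\mu)+\log\E_\mu e^f$.

\emph{The innovation theorem}~\cite[Chapter 7]{LS}. Let $\xi$ be a bounded random
vector, and let $W$ be a standard Brownian motion independent of
$(\xi,\cF_0)$. Put $Y(t)=t\xi+W(t)$, and let $\cF_t$ be generated by $\cF_0$ and
$Y|_{[0,t]}$. Then $Y(t)-\int_0^t\E[\xi|\cF_{t'}]\,dt'$ is a standard Brownian
motion, adapted to $(\cF_t)$ and independent of $\cF_0$.

\medskip
Both main proofs sort the rows by their noise. Put
\[
u=\log(1/\delta),\qquad s_i=2^iu .
\]
Let $q$ be the least integer with $s_q\ge L$. Let $q'$ be the least integer
greater than $q$ with $s_{q'}\ge\ell$. Then $q\ge1$, $s_q<2L$ and $q'-q\le\ell$.
If $\cC\ne\cT$, then $q'=q+1$.

Given positive numbers $d_j$ and a scale $r>0$, the \emph{level} of row $j$ is the
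least $i\ge0$ with $d_j^2\ge r^2/s_i$, capped at $q'$. A row of level $i$ satisfies
\begin{equation}\label{eq:levels}
d_j^2\ge r^2/s_i\quad\text{if }i<q',\qquad d_j^2<2r^2/s_i\quad\text{if }i\ge1 .
\end{equation}
Let $P_i$, $P_{\le i}$ and $P_{>i}$ be the coordinate projections onto the
indicated levels. For a balanced scheme put
\[
H=(SD)^*SD-I=\Diag(N_j/\E N_j-1),\qquad
\Delta(H)=\max_{a}\max_{q\le i<q'}\sup_{v\in\cU_a\cap B_2}|\ip v{HP_{>i}v}| .
\]
Lemma~\ref{lem:conc}(a) in the appendix and a union bound give
\begin{equation}\label{eq:Delta}
\Prob(\Delta(H)\ge t)\le2M\ell^2\exp\big(-\Lambda t^2/(2+t)\big).
\end{equation}

\subsection{Signal recovery with optimal denoising}\label{sec:upper}

On levels up to $q$ we approximate the ideal seminorm by finitely many test
vectors. On higher levels there would be too many of these. There we use
low-rank projections, obtained from the following lemma.

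\begin{lemma}[Rank reduction]\label{lem:rank}
Let $Q$ be a quadratic form with at most $\nu$ negative eigenvalues on a
finite-dimensional space. Let $T$ be a linear map with $Q(v)+\|Tv\|_2^2\ge0$ for
all $v$. There is an orthogonal projection $R$ of rank at most $\nu$, onto a
subspace of the range of $T$, such that $Q(v)+\|RTv\|_2^2\ge0$ for all $v$.
\end{lemma}

\begin{proof}
Suppose first that $Q+\|T\cdot\|_2^2$ is positive definite, and use it as the
squared norm on the domain. Then $Q$ has matrix $I-T^{\mathsf T}T$. By Sylvester's
law of inertia, $T$ has at most $\nu$ singular values above $1$. Let $R$ project
onto the corresponding left singular vectors. Then
$\|(I-R)Tv\|_2^2\le Q(v)+\|Tv\|_2^2$, which is the claim. In general, apply this to
$Q+t\|\cdot\|_2^2$ and pass to a convergent subsequence of the projections as
$t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seminorm}]
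Let $\gamma=2\Gamma_\tau(p)$. Choose an admissible seminorm
$\|y\|_\circ=\max_{\theta\in\Theta_0}\ip\theta y$, with $\Theta_0\subseteq B_2$
compact, convex and symmetric, such that $\Prob(\|DG\|_\circ>\gamma)\le\delta$.
The lower bound on a one-dimensional Gaussian tail, followed by Gaussian
concentration, gives
\begin{equation}\label{eq:width}
\sup_{\theta\in\Theta_0}\|D\theta\|_2\lesssim\gamma/\sqrt u,\qquad
\E\sup_{\theta\in\Theta_0}\ip\theta{DG}\lesssim\gamma .
\end{equation}

\emph{Step 1: test vectors for levels up to $q$.}
For each $\theta\in\Theta_0$, project every entry $\theta_j$ onto
$\{z\in\K:|z|\le4\alpha_j/\tau\}$. Call the resulting set $\Theta\subseteq B_2$.
This map fixes $0$ and is a contraction in each coordinate. By Sudakov--Fernique,
\eqref{eq:width} holds for $\Theta$.

For a unit vector $v\in F\cC$, the projection changes $\ip\theta v$ by at most
\[
\sum_{|\theta_j|>4\alpha_j/\tau}|\theta_j|\alpha_j\le\tau/4 .
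\]
So some $\theta\in\Theta$ has $\ip\theta v\ge3\tau/4$.

Apply the majorizing measure theorem to $D\Theta$, with
$k=\lfloor\log_2s_i\rfloor$. We get maps $\pi_i:\Theta\to\Theta$ for $i\ge1$, each
taking at most $e^{s_i}$ values. With $\pi_0=0$ and an absolute $C_1\ge1$, they
satisfy
\begin{equation}\label{eq:chain}
\sum_{i\ge0}\sqrt{s_i}\,\|D(\theta-\pi_i\theta)\|_2\le C_1\gamma
\qquad(\theta\in\Theta).
\end{equation}
The term $i=0$ is covered by the first bound in~\eqref{eq:width}. Define the
levels with $r=4C_1\gamma/\tau$, and put
\[
\bar\theta=\sum_{i=1}^qP_i\pi_i\theta .
\]
There are at most $e^{2s_q}\le e^{4L}$ such vectors, and
$|\bar\theta_j|\le4\alpha_j/\tau$. By~\eqref{eq:levels} and~\eqref{eq:chain},
$\|P_{\le q}\theta-\bar\theta\|_2\le C_1\gamma/r=\tau/4$. Hence
$\|\bar\theta\|_2\le9/8$, and every unit vector $v\in F\cC$ satisfies
\begin{equation}\label{eq:lowpop}
\max_\theta\ip{\bar\theta}v\ge\tau/2-\|P_{>q}v\|_2 .
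\end{equation}

\emph{Step 2: the sampling event.}
Apply Lemma~\ref{lem:conc}(a) with $t=\tau^2/64$ to the maps
\[
\cU_a\oplus\R\ni(v,y)\longmapsto(v+y\tau\bar\theta/4)/\sqrt2 .
\]
There are at most $Me^{4L}$ of them, and $\Lambda\ge C\tau^{-4}L$. Together
with~\eqref{eq:Delta}, this shows that with probability at least $1-\delta/4$,
\begin{equation}\label{eq:event}
\Delta(H)\le\tau^2/64,\qquad|\ip{\bar\theta}{Hv}|\le\tau/8,\qquad
\ip{\bar\theta}{H\bar\theta}\le1/2
\end{equation}
for all $\theta\in\Theta$ and all unit $v\in F\cT$. We construct $\|\cdot\|_S$ on
this event and define it arbitrarily otherwise.

Put $\|y\|_{\rm lo}=\max_\theta|\ip{SD\bar\theta}y|$. By~\eqref{eq:lowpop}
and~\eqref{eq:event}, for unit $v\in F\cC$,
\begin{equation}\label{eq:low}
\|\cdot\|_{\rm lo}\le2\|\cdot\|_2,\qquad
\|SDv\|_{\rm lo}\ge3\tau/8-\|P_{>q}v\|_2 .
\end{equation}

\emph{Step 3: the noise on levels up to $q$.}
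Write $\bar\theta=\sum_{k=1}^qy_k$, where
\[
y_k=(P_k+\dots+P_q)(\pi_k\theta-\pi_{k-1}\theta).
\]
The vector $y_k$ takes at most $e^{2s_k}$ values. By~\eqref{eq:chain},
$\sum_k\sqrt{s_k}\|Dy_k\|_2\lesssim\gamma$. By~\eqref{eq:levels},
$|(Dy_k)_j|\lesssim r\alpha_j/(\tau\sqrt{s_k})$.

Given $S$, the variable $\ip{SDy_k}{\wD g}$ is centered Gaussian with standard
deviation $\|SD(Dy_k)\|_2$. Lemma~\ref{lem:conc}(b) with $t=6s_k$ and the Gaussian
tail bound give
\[
|\ip{SDy_k}{\wD g}|\lesssim\sqrt{s_k}\Big(\|Dy_k\|_2+\frac r{\tau\sqrt\Lambda}\Big)
\]
with probability at least $1-3e^{-6s_k}$. Over all $k$ and all values of $y_k$,
the failure probability is at most $\sum_{k\ge1}3e^{-4s_k}\le\delta/4$. Summing
over $k$ gives
\begin{equation}\label{eq:lownoise}
\|\wD g\|_{\rm lo}\lesssim\gamma+\frac r\tau\sqrt{L/\Lambda}\lesssim\gamma .
\end{equation}

\emph{Step 4: few directions need the levels above $q$.}
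Fix $a$. For $q<i\le q'$, consider the form $\|P_{>i}v\|_2^2$ on $\cU_a$. Let $E_i$
be the span of its eigenvectors with eigenvalue at most $\tau^2/4$, and let
$\nu_i=\dim E_i$. We claim that
\begin{equation}\label{eq:ranks}
\sum_{q<i\le q'}\nu_i/s_i\lesssim1 .
\end{equation}
The last term is at most $\ell/s_{q'}\le1$. If there are other terms, then
$\cC=\cT$, so $\|v\|_\circ\ge\tau\|v\|_2$ on all of $\cU_a$.

Let $\xi_i$ be independent standard Gaussian vectors in $E_i$. With all sums over
$q<i<q'$, put
\[
\xi=\sum_i\frac r{\sqrt{s_i}}\xi_i,\qquad
\xi'=\sum_i\frac r{\sqrt{s_i}}P_{\le i}\xi_i,\qquad
V=\E\|\xi\|_2^2=r^2\sum_i\frac{\nu_i}{s_i}.
\]
By the choice of $E_i$, $\E\|\xi-\xi'\|_2^2\le\tau^2V/4$. By~\eqref{eq:levels},
\[
\operatorname{Cov}\xi'\preceq\sum_i\frac{r^2}{s_i}P_{\le i}
\preceq\sum_{k<q'}\frac{2r^2}{s_k}P_k\preceq2D^2 .
\]
Jensen's inequality in an eigenbasis of $\operatorname{Cov}\xi$ gives
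$\E\|\xi\|_2\ge\sqrt{2V/\pi}$. Therefore
\[
\tau\sqrt{2V/\pi}\le\E\|\xi\|_\circ
\le\sqrt2\,\E\|DG\|_\circ+\tfrac\tau2\sqrt V .
\]
Since $\sqrt{2/\pi}>1/2$, we get $\sqrt V\lesssim\gamma/\tau\le r$. This
proves~\eqref{eq:ranks}.

\emph{Step 5: projections for the levels above $q$.}
We construct orthogonal projections $R_{a,i}$, for $q<i\le q'$, on the measurement
space. Each has rank at most $\nu_i$, and its range is supported on the draws of
level $i$. They will satisfy
\begin{equation}\label{eq:induct}
\sum_{q<k\le i}\|R_{a,k}SDv\|_2^2+\|SDP_{>i}v\|_2^2
\ge\frac{\tau^2}9\|SDP_{>q}v\|_2^2\qquad(v\in\cU_a).
\end{equation}
For $i=q$ this is trivial. Suppose it holds for $i-1$, and put
\[
Q(v)=\sum_{q<k<i}\|R_{a,k}SDv\|_2^2+\|SDP_{>i}v\|_2^2
-\frac{\tau^2}9\|SDP_{>q}v\|_2^2 .
\]
The induction hypothesis says that $Q(v)+\|SDP_iv\|_2^2\ge0$. For a unit vector
$v\in\cU_a$ orthogonal to $E_i$, \eqref{eq:event} gives
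\[
Q(v)\ge\frac{\tau^2}4-\frac{\tau^2}{64}-\frac{\tau^2}9\Big(1+\frac{\tau^2}{64}\Big)>0 .
\]
So $Q$ has at most $\nu_i$ negative eigenvalues. Lemma~\ref{lem:rank} with
$T=SDP_i$ yields $R_{a,i}$ and~\eqref{eq:induct}.

The sum $R_a=\sum_iR_{a,i}$ is an orthogonal projection. Put
$\|y\|_{\rm hi}=(3/\tau)\max_a\|R_ay\|_2$. From~\eqref{eq:induct} with $i=q'$
and~\eqref{eq:event}, every unit $v\in F\cT$ satisfies
\begin{equation}\label{eq:high}
\|SDv\|_{\rm hi}\ge\|SDP_{>q}v\|_2\ge\|P_{>q}v\|_2-\tau/8 .
\end{equation}
By~\eqref{eq:levels} and~\eqref{eq:ranks},
\[
\|R_a\wD\|_F^2\le\sum_{i>q}2r^2\nu_i/s_i\lesssim r^2,\qquad
\|R_a\wD\|^2\le r^2/s_q\le r^2/L .
\]
Condition on $S$ and apply Gaussian concentration with a union bound over $a$.
With probability at least $1-\delta/4$, this gives
$\|\wD g\|_{\rm hi}\lesssim r/\tau\lesssim\gamma/\tau^2$.

Finally, set $\|\cdot\|_S=(4/\tau)(\|\cdot\|_{\rm lo}+\|\cdot\|_{\rm hi})$.
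Adding~\eqref{eq:low} and~\eqref{eq:high} gives the first assertion of the lemma.
The second follows from $2+3/\tau\le4/\tau$. The third follows
from~\eqref{eq:lownoise} and the bound just proved.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

We first find a random direction that cannot be predicted without much
information. We then show that this direction can be hidden in the noise, up to
a small mismatch.

\begin{lemma}[A hard random direction]\label{lem:prior}
Let $0<\gamma<\Gamma_\tau(\bar p)$ and $\bar D=D_{\bar p}$. There are a random unit
vector $v\in F\cC$, taking at most $M(3/\tau)^\ell$ values, and a function $x=x(v)$
with $\|x-v\|_2\le2\tau$, such that for every $\sigma$-field $\cG$,
\begin{equation}\label{eq:hard}
\gamma^2\,\E\big\|\bar D^{-1}\E[x|\cG]\big\|_2^2\le2\MI(v;\cG)+2\log(2/\delta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\cN$ be a maximal $\tau$-separated set of unit vectors in $F\cC$. A volume
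bound in each $\cU_a$ gives $|\cN|\le M(3/\tau)^\ell$. Let $\mathcal H$ be the
convex hull of the functions
\[
f_\theta(y)=\exp\big(\ip\theta y-\|\bar D\theta\|_2^2/2\big),\qquad\theta\in\K^n .
\]
Every $f\in\mathcal H$ is convex and has $\E f(\bar DG)=1$.

Suppose that some $f\in\mathcal H$ exceeds $2/\delta$ on all of
$\gamma(\cN+2\tau B_2)$. The set
$\mathcal K=\{y:\max(f(y),f(-y))\le2/\delta\}$ is closed, convex and symmetric. By
Markov's inequality, $\Prob(\bar DG\in\mathcal K)\ge1-\delta$. For $v\in\cN$,
separate $\mathcal K$ from the ball $\gamma(v+2\tau B_2)$. This gives a unit vector
$\theta_v$ with
\[
0\le\sup_{y\in\mathcal K}|\ip{\theta_v}y|\le\gamma\big(\ip{\theta_v}v-2\tau\big)\le\gamma .
\]
Since $\cN$ is a $\tau$-net, the seminorm $\max_v|\ip{\theta_v}\cdot|$ is
$\tau$-admissible. It is at most $\gamma$ on $\mathcal K$, which contradicts
$\gamma<\Gamma_\tau(\bar p)$.

Now regard $(v,y)\mapsto f(\gamma(v+y))$, for $f\in\mathcal H$, as continuous
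functions on the compact set $\cN\times2\tau B_2$. They form a convex set, and we
have shown that it misses the open convex set of functions with minimum above
$2/\delta$. The Hahn--Banach and Riesz theorems give a probability measure on
$\cN\times2\tau B_2$ with $\E f_\theta(\gamma(v+y))\le2/\delta$ for all $\theta$.

Put $x=v+\E[y|v]$. By Jensen's inequality, $\E f_\theta(\gamma x)\le2/\delta$. Let
$\mu$ be the law of $v$ and $\nu$ its conditional law given $\cG$. By
Donsker--Varadhan,
\[
\gamma\ip\theta{\E_\nu x}-\|\bar D\theta\|_2^2/2\le\KL(\nu\|\mu)+\log(2/\delta).
\]
Maximize over $\theta$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescaling $\cQ$ and the decoder leaves $\cC$ unchanged, so we may assume
$\sigma=\sqrt m$. Fix $0<\gamma<\Gamma_\tau(\bar p)$. Take $v$ and $x$ from
Lemma~\ref{lem:prior}, independent of the draws. Define the levels from the
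diagonal entries of $\bar D$, with
\[
r=\tau^2\gamma,\qquad\beta=r/4 .
\]

We introduce an independent \emph{auxiliary scheme}. It has $n$ draws, and the
$j$th selects row $j$ with probability $\min(1,\Lambda\alpha_j^2)$, where
$\Lambda=\tau^{-4}L$. This scheme is $\Lambda$-balanced. Let $N'$ be its vector of
counts and $H'=\Diag(N'_j/\E N'_j-1)$. Then $\E(N_j+N'_j)=m\bar p_j$. The symbols
$S$, $D$ and $N$ still refer to the original scheme.

To each draw of row $j$, in either scheme, attach the path
\[
Y(t)=t\beta\sqrt{n/m}\,v_j+W(t),\qquad0\le t\le1,
\]
where the $W$ are fresh independent standard Brownian motions in $\K$. Draws with
value $0$ have no drift and are assigned level $0$. Let $\cG_i$ be generated by all
draws and by all paths of level at most $i$. For $i>q$, include also the least
index $a(v)$ with $v\in\cU_{a(v)}$. Put $v^{(i)}=\E[v|\cG_i]$.

\emph{Step 1: no level is predictable from the levels up to it.}
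Let $h_k=\E\|P_kv\|_2^2$, so that $\sum_kh_k=1$. A path with constant drift $\xi$
has relative entropy $|\xi|^2/2$ with respect to Brownian motion. For $i<q'$,
\eqref{eq:levels} therefore gives
\begin{equation}\label{eq:info}
\MI(v;\cG_i)\le\frac{\beta^2}2\E\|\bar D^{-1}P_{\le i}v\|_2^2+1_{i>q}\log M
\le\frac1{32}\sum_{k\le i}s_kh_k+1_{i>q}\log M .
\end{equation}
For the last level we use $\MI(v;\cG_{q'})\le\log M+\ell\log(3/\tau)$. Recall that
the $s_i$ double, that $s_q\ge\log M$, and that $s_{q'}\ge\ell$. It follows that
\[
\sum_{i=1}^{q'}\frac{\MI(v;\cG_i)+\log(2/\delta)}{s_i}\lesssim\log(3/\tau).
\]
For $i\ge1$, \eqref{eq:levels} gives
$\|P_iy\|_2^2\le(2r^2/s_i)\|\bar D^{-1}y\|_2^2$. So~\eqref{eq:hard} yields
\[
\sum_{i\ge1}\E\|P_i\E[x|\cG_i]\|_2^2\lesssim\tau^4\log(3/\tau)\lesssim\tau^2 .
\]
By Jensen's inequality, $\sum_i\E\|P_i\E[v-x|\cG_i]\|_2^2\le4\tau^2$. Hence
\begin{equation}\label{eq:pop}
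\sum_{i\ge1}\E\|P_iv^{(i)}\|_2^2\lesssim\tau^2 .
\end{equation}

\emph{Step 2: the same bound with the auxiliary weights.}
We claim that
\begin{equation}\label{eq:emp}
\sum_{i\ge1}\E\ip{v^{(i)}}{H'P_iv^{(i)}}\lesssim\tau^2 .
\end{equation}
First let $1\le i\le q$. Let $v'$ be a conditionally independent copy of $v$ given
$\cG_i$. Since $H'$ is $\cG_i$-measurable, the $i$th term equals
$\E\ip v{H'P_iv'}$.

Because $v$ and $H'$ are independent, the relative entropy of the law of
$(H',v,v')$ with respect to the product of its three marginals is
$\MI(v';H',v)$. By data processing and~\eqref{eq:info}, this is at most
$\MI(v';\cG_i)=\MI(v;\cG_i)\le s_i$. Apply Donsker--Varadhan and
Lemma~\ref{lem:conc}(c) with $\lambda=\sqrt{s_i\Lambda}\le\Lambda/2$. We get
\[
\E\ip v{H'P_iv'}\le s_i/\lambda+\lambda/\Lambda=2\sqrt{s_i/\Lambda}.
\]
These terms sum to at most $C\sqrt{L/\Lambda}=C\tau^2$.

For $i>q$, the martingale $v^{(i)}$ takes values in $\cU_{a(v)}$. Put
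$w_{q+1}=v^{(q+1)}$, and $w_k=v^{(k)}-v^{(k-1)}$ for $k>q+1$. Cross terms have mean
zero, so
\[
\sum_{i>q}\E\ip{v^{(i)}}{H'P_iv^{(i)}}=\sum_{k>q}\E\ip{w_k}{H'P_{>k-1}w_k}
\le\E\Big[\Delta(H')\sum_{k>q}\|w_k\|_2^2\Big]\le\E\Delta(H').
\]
The last inequality holds because
$\E[\sum_k\|w_k\|_2^2\,|\,H']=\E[\|v^{(q')}\|_2^2\,|\,H']\le1$.
Integrating~\eqref{eq:Delta} gives $\E\Delta(H')\lesssim\tau^2$, which
proves~\eqref{eq:emp}.

\emph{Step 3: the mismatch.}
For $i\ge1$, let $\cF_{i,t}$ be generated by the draws of the original scheme, its
paths of level below $i$, and its paths of level $i$ up to time $t$. Then
$\cF_{i,t}\subseteq\cG_i$. Define
\[
\zeta=\sum_{i\ge1}P_i\int_0^1\E[v|\cF_{i,t}]\,dt .
\]
By Jensen's inequality and~\eqref{eq:pop}, $\E\|\zeta\|_2^2\lesssim\tau^2$.

To bound $SD\zeta$, fix a row $j$ of level $i\ge1$ with $p_j>0$. For a count vector
$\nu$, let $\phi(\nu)$ be the second moment of the conditional mean of $v_j$, given
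$\nu_k$ paths for each row $k$ of level at most $i$. The function $\phi$ is
nondecreasing in each coordinate. Jensen's inequality gives
\[
\E\big[|\zeta_j|^2\,\big|\,\text{draws}\big]\le\phi(N),\qquad
\phi(N+N')\le\E\big[|v^{(i)}_j|^2\,\big|\,\text{draws}\big].
\]
Let $N^{-l}$ count the original draws other than the $l$th. By independence,
\[
\E[N_j\phi(N)]=\sum_l\Prob(\omega_l=j)\,\E\phi(N^{-l}+e_j)
\le\E N_j\;\E\phi(N+e_j).
\]
Also $N'$ is independent of $N$, and $N'\ge e_j$ whenever $N'_j\ne0$. Therefore
\[
\frac{\E[N_j|\zeta_j|^2]}{\E N_j}\le\E\phi(N+e_j)
\le\frac{\E[N'_j\phi(N+N')]}{\E N'_j}
\le\frac{\E[N'_j|v_j^{(i)}|^2]}{\E N'_j}.
\]
Sum over $j$ and use~\eqref{eq:pop} and~\eqref{eq:emp}. This gives
$\E\|SD\zeta\|_2^2\lesssim\tau^2$. By Markov's inequality, for an absolute
$C_2\ge1$,
\begin{equation}\label{eq:zeta}
\|\zeta\|_2+\|SD\zeta\|_2\le C_2\tau\quad\text{with probability at least }3/4 .
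\end{equation}

\emph{Step 4: two noise vectors.}
Let $g$ collect the values $W(1)$ over the draws of the original scheme. It is
standard Gaussian and independent of $S$. Put
\[
g'=g+\beta S(v-\zeta).
\]
Condition on $S$. For $i\ge1$, the level-$i$ part of $g'$ is the innovation process
of the level-$i$ paths at time $1$. It is therefore standard Gaussian and
independent of $\cF_{i,0}$. The lower-level parts of $g'$ are
$\cF_{i,0}$-measurable. Thus the parts of $g'$ are independent, and all but the
level-$0$ part are standard Gaussian.

The level-$0$ part is that of $g+\beta SP_0v$. By convexity of relative entropy,
$p\le\bar p$ and~\eqref{eq:levels},
\[
\KL\big(\operatorname{Law}(S,g')\,\|\,\operatorname{Law}(S,g)\big)
\le\frac{\beta^2}2\E\|SP_0v\|_2^2
\le\frac{\beta^2}2\E\|\bar D^{-1}P_0v\|_2^2\le\frac u{32}.
\]
Let $\mathcal E$ be the set of pairs $(S,g)$ on which the guarantee of
Definition~\ref{def:stable} holds. Donsker--Varadhan with $f=u1_{\mathcal E^c}$ gives
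\[
\Prob\big((S,g')\notin\mathcal E\big)\le\frac{u/32+\log2}u<0.34 .
\]

\emph{Step 5: two signals with the same data.}
Since $\delta+0.34+1/4<1$, there is an outcome for which~\eqref{eq:zeta} holds and
both $(S,g)$ and $(S,g')$ lie in $\mathcal E$. As $\cQ-\cQ=\cC$ is a cone, we can
write $\beta v=F(x_1-x_2)$ with $x_1,x_2\in\cQ$. Then
\[
SF(x_1-\beta F^*\zeta)+g=SFx_2+g' .
\]
On these data the decoder's output is within $\rho+C_2\kappa\tau\beta$ of $x_1$ and
within $\rho$ of $x_2$. Hence $\beta\le2\rho+C_2\kappa\tau\beta$. With
$\tau=1/(2C_2\kappa)$ we get $\rho\ge\beta/4=\tau^2\gamma/16$. Let
$\gamma\uparrow\Gamma_\tau(\bar p)$.
\end{proof}

\section{Conclusion}

The best noise coefficient for subsampled unitary measurements is the noise
width, for each conic prior in a union of subspaces, up to constants that depend
only on the stability constant. It is attained at the sample size already
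required by earlier work. The optimality concerns guarantees that hold for all
signals at once, as~\eqref{eq:old} does, and schemes with independent draws. We
make no such claim for adaptive sampling or for a single fixed signal. We also do
not know when $p^\star$ and the optimal seminorm can be computed efficiently.
Proposition~\ref{prop:ls} provides an explicit substitute.

\appendix

\section{Concentration for balanced schemes}

Part (a) below is the usual matrix Bernstein argument, as
in~\cite[Appendix A]{PSSY}.

\begin{lemma}\label{lem:conc}
Consider a $\Lambda$-balanced scheme, and let $H=\Diag(N_j/\E N_j-1)$ and $t>0$.
\begin{itemize}
\item[(a)] Let $X:\R^k\to\K^n$ be real-linear, with $\|X\|\le1$ and
$|(Xy)_j|\le\alpha_j\|y\|_2$ for all $y$ and $j$. Then
$\Prob(\|X^{\mathsf T}HX\|\ge t)\le2k\exp(-\Lambda t^2/(2+t))$.
\item[(b)] If $|w_j|\le B\alpha_j$ for all $j$, then
$\Prob(\|SDw\|_2^2>2\|w\|_2^2+B^2t/\Lambda)\le e^{-t}$.
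\item[(c)] Let $v,v'\in F\cT$ be fixed unit vectors and $P$ a coordinate
projection. Then $\log\E\exp(\lambda\ip v{HPv'})\le\lambda^2/\Lambda$ for
$0\le\lambda\le\Lambda/2$.
\end{itemize}
\end{lemma}

\begin{proof}
In each part we define independent variables $Z_i$. We set $Z_i=0$ unless
$j=\omega_i$ is a row whose count is random. Rows with deterministic counts do
not contribute to $H$.

(a) Let $Z_i$ be the matrix of the form $y\mapsto|(Xy)_j|^2/\E N_j$. Then
$X^{\mathsf T}HX=\sum_i(Z_i-\E Z_i)$, with $0\preceq Z_i\preceq I/\Lambda$ and
$\sum_i\E Z_i\preceq I$. Hence $\|Z_i-\E Z_i\|\le1/\Lambda$ and
$\sum_i\E(Z_i-\E Z_i)^2\preceq I/\Lambda$. The matrix Bernstein
inequality~\cite[Theorem 5.4.1]{Ver} bounds the probability by
$2k\exp(-\Lambda t^2/(2+2t/3))$.

(b) Let $Z_i=\Lambda|w_j|^2/(B^2\E N_j)\in[0,1]$. Since $e^z\le1+2z$ on $[0,1]$,
Markov's inequality gives $\sum_iZ_i\le2\sum_i\E Z_i+t$ with probability at least
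$1-e^{-t}$. Each row with a deterministic count contributes exactly $|w_j|^2$ to
$\|SDw\|_2^2$.

(c) Let $Z_i=\ip{v_j}{(Pv')_j}/\E N_j$. Then
$\ip v{HPv'}=\sum_i(Z_i-\E Z_i)$ and $|Z_i|\le1/\Lambda$. Also
$\sum_i\E Z_i^2\le\sum_j|v_j|^2/\Lambda=1/\Lambda$. Apply $e^z\le1+z+z^2$, valid for
$|z|\le1$, to $z=\lambda(Z_i-\E Z_i)$.
\end{proof}

\section{Least squares with a closed-form density}\label{app:ls}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
The scheme is $\Lambda$-balanced with $\Lambda=m/(3\|\alpha\|_2^2)$. Put
$A=SDP_JF$. For $h\in\cT$ we have $\|P_JFh\|_2^2\ge\|h\|_2^2/2$. By
Lemma~\ref{lem:conc}(a) and a union bound, with probability at least $1-\delta/3$,
\[
\tfrac14\|h\|_2^2\le\|Ah\|_2^2\le\tfrac54\|h\|_2^2\qquad(h\in\cT).
\]
Let $h=\hat x-\bar x$. Comparing the objective at $\hat x$ and at $\bar x$ gives
\[
\|Ah\|_2^2\le2\ip{Ah}{Ax^\perp+\sigma\wD g/\sqrt m}+\varepsilon .
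\]
With $T_a=\wD SDP_J\Pi_a$, it follows that
\[
\|h\|_2\lesssim\|SDFx^\perp\|_2
+\frac\sigma{\sqrt m}\max_a\|T_a^{\mathsf T}g\|_2+\sqrt\varepsilon .
\]
By~\eqref{eq:head}, $\|T_a\|^2\lesssim|J|/n$, and so
$\|T_a\|_F^2\lesssim|J|\ell/n$. As in~\eqref{eq:frob}, we also have
$\|T_a\|_F^2\le2\|SDw\|_2^2$, where $w=DP_J\alpha$. Lemma~\ref{lem:conc}(b)
and~\eqref{eq:head} give $\|SDw\|_2^2\lesssim(\|P_J\alpha\|_1^2+|J|)/n$ with
probability at least $1-\delta/3$. Given $S$, Gaussian concentration and a union
bound now yield $\max_a\|T_a^{\mathsf T}g\|_2\lesssim\Psi_J$ with probability at
least $1-\delta/3$.
\end{proof}

\end{document}
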